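# The Spectrum of Fisher Information of Narrow Isometric Networks throughout Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Hayase and Karakida showed that under dynamical isometry the nonzero eigenvalues of the Fisher information matrix (FIM) concentrate at the scale of the depth $L$. Their result concerns one sample, infinite width and the initial weights. We treat any number of samples, any fixed width $M\ge3$, and trained weights. The network is a plain multilayer perceptron with orthogonal weights, a Haar-distributed initialization $\theta_0$, and a smooth near-identity activation. Our main theorem bounds the smallest eigenvalue of the dual FIM below by $c/(|\theta-\theta_0|^2+1/L)$. The bound holds simultaneously for all $\theta$ within distance $cL^{1/4}$ of $\theta_0$ whose outputs are bounded and bounded away from being parallel. Consequently, a sufficiently deep network of fixed width optimizes its outputs as if they were free variables. At width three, natural gradient descent fits any pairwise nonparallel inputs to any pairwise nonparallel targets. So does online gradient descent with a learning rate of order $1/L$ and a warm-up of the targets. In both cases the number of steps does not depend on $L$.

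## 1 Introduction

Dynamical isometry keeps the singular values of the input-output Jacobian of a deep neural network (DNN) of order one at every depth (Saxe et al., 2014; Pennington et al., 2018). Its purpose is to make DNNs trainable. Training, however, is governed by the Jacobian with respect to the parameters, and hence by the FIM.

Hayase and Karakida (2021) connected the two objects. They computed the spectrum of the single-sample FIM in the wide limit and found that it concentrates near a multiple of $L$. They also observed that online training works at learning rates below about $2/L$, and they left the multi-sample FIM open.

To turn this picture into a theorem about training, one needs the *smallest* eigenvalue of the multi-sample dual FIM, at every parameter that training may visit. The usual method takes the width so large, relative to the number $N$ of samples, that the FIM hardly moves. At fixed width this method fails. The dual FIM has size $MN$, while each layer contributes rank at most $M^2$. Moreover, trained weights depend on all the initial weights, so the layers are no longer independent.

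We show that depth resolves both difficulties.

The main result is an inverse-square law for the smallest eigenvalue (Theorem 4.1):
$$\lambda_{\min}(\Theta(\theta))\ \ge\ \frac{c}{|\theta-\theta_0|^2+1/L}.$$
The proof has three steps. We write the quadratic form of the FIM as a sum of squared angular momenta, one for each layer. We then show that the nonlinearity makes this momentum fluctuate like a Brownian motion in depth. Finally, we show that a change of weights cannot suppress the fluctuation on most short blocks of layers near the output.

Second, dynamical isometry survives every orthogonal change of weights of size $O(L^{-1/2})$, and the largest eigenvalue stays $O(L)$ there (Theorem 4.2). In particular, all $MN$ eigenvalues are of order $L$ at initialization (Corollary 4.4).

Third, the inverse-square law decays just slowly enough to force convergence. For every analytic loss whose sublevel sets are compact sets of nonparallel outputs, gradient flow reaches a second-order critical point of the loss *as a function of the outputs* (Theorem 5.1). For regression we obtain zero error with three algorithms (Corollary 5.2 and Theorem 5.3).

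The activation and the initialization do not depend on the data. The network has no skip connections, output rescaling or spare neurons: the input, hidden and output dimensions all equal $M$. Feature learning is forced, because the Gram matrix of the last hidden layer must become that of the targets.

### 1.1 Related Works

**Dynamical Isometry.** Hu et al. (2020) proved convergence at a depth-independent width for orthogonally initialized linear networks. Sokol and Park (2020) related the largest eigenvalue of the FIM to the input-output Jacobian. They also experimented with weights kept orthogonal during training, which is our setting. Our activations are smooth versions of the tailored rectifiers of Zhang et al. (2022), with the scaling of Li et al. (2022).

**Fisher Information and the Neural Tangent Kernel.** The spectral results of Pennington and Worah (2018), Karakida et al. (2019) and Collins and Hayase (2023) concern wide networks at initialization. The dual FIM is the empirical neural tangent kernel (Jacot et al., 2018). The lower bounds of Nguyen et al. (2021) and Karhadkar et al. (2024) on this kernel need a layer whose size grows with $N$. So do the convergence theorems of Du et al. (2019), Chatterjee (2022) and Marion et al. (2024).

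**Control Theory.** Deep narrow models can interpolate arbitrary data (Cuchiero et al., 2020), but this does not show that training finds an interpolant. The closest earlier work is Gassiat and Suciu (2024). They proved an inverse-square bound, and convergence of gradient flow, for step-2 nilpotent control systems started from a Brownian control. They note that their bound needs nilpotency and that most of their results do not apply directly to networks.

We take from them the strategy of exploiting a rough initialization, and the argument that such a bound implies convergence. A related argument underlies the continuation method (Sussmann, 1993; Chitour, 2006). Our contribution is the bound for an actual network. No nilpotency is available here, and the random directions differ from the trainable ones.

## 2 Preliminaries

### 2.1 Settings

**Notation.** We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $B_\rho$ for the closed centered ball of radius $\rho$. The width $M\ge3$ and the sample size $N\ge2$ are fixed. Constants may depend on $M$, $N$ and the function $\psi$ below, but never on $L$.

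**Network Architecture.** For $\theta=(W_1,\dots,W_L)\in O(M)^L$ and $x^0=x\in\mathbb R^M$, set
$$h^\ell=W_\ell x^{\ell-1},\qquad x^\ell=\varphi(h^\ell),\qquad f_\theta(x)=h^L.$$
The initial weights $\theta_0=(W^0_1,\dots,W_L^0)$ are independent and Haar distributed.

**Assumption 2.1.** The activation is $\varphi(h)=h+\varepsilon\psi(h)$ with $\varepsilon=L^{-1/2}$. The function $\psi$ is smooth and even, and each of its derivatives of positive order is bounded. It is not a polynomial on any interval around $0$.

For example, $\psi(h)=a(2\sigma(h)-h)$ is allowed for any $a\neq0$ when $\sigma$ is softplus, SiLU or GELU. Then $\varphi$ is a leaky version of $\sigma$. Under a symmetric law of $h$, the variable $\varphi'(h)^2$ has mean $1+O(1/L)$ and variance $O(1/L)$. This is the scaling of approximate dynamical isometry in Pennington et al. (2018). We always take $L$ large enough that $\varphi'\ge1/2$.

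**Data.** The inputs, targets and outputs are the columns of $X,Y,F(\theta)\in\mathbb R^{M\times N}$, respectively. Maps on $\mathbb R^M$ act on matrices column by column. Let
$$\mathcal C=\{Z\in\mathbb R^{M\times N}:\ \text{any two columns of }Z\text{ are linearly independent}\}.$$

**Dual Fisher Information Matrix.** For a tuple $\Omega=(\Omega_\ell)$ of skew-symmetric matrices, put $e^\Omega\theta=(e^{\Omega_\ell}W_\ell)_\ell$. Define
$$J(\theta)\Omega=\frac{d}{d\tau}F(e^{\tau\Omega}\theta)\Big|_{\tau=0},\qquad \Theta(\theta)=J(\theta)J(\theta)^\top .$$
The FIM of the Gaussian regression model on $O(M)^L$ is $J^\top J/N$, and it has the same nonzero eigenvalues as $\Theta/N$. Allowing arbitrary matrices $\Omega_\ell$ gives $\bar\Theta\succeq\Theta$. The multi-sample dual FIM of Hayase and Karakida is $\bar\Theta/N$. We measure displacement by
$$R(\theta)=\sqrt L\,|\theta-\theta_0|.$$

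### 2.2 Random Flows

For $U\in O(M)$ let $V_U(z)=U^\top\psi(Uz)$. Since $V_{-U}=-V_U$, this field and its derivatives have mean zero under Haar measure. For independent Haar matrices $U_\ell$, define the diffeomorphisms
$$\Phi_\ell=\mathrm{id}+\varepsilon V_{U_\ell},\qquad \Phi_{s,t}=\Phi_{t-1}\circ\dots\circ\Phi_s,\qquad\Phi_{s,s}=\mathrm{id}.$$
A diffeomorphism $\Psi$ has two lifts, which transport gradients and second-order jets:
$$\hat\Psi(z,p)=(\Psi(z),D\Psi(z)^{-\top}p),$$
$$\check\Psi(z,u,w)=(\Psi(z),\,D\Psi(z)u,\,D\Psi(z)w+D^2\Psi(z)[u,u]).$$
Both lifts respect composition. An orthogonal map lifts to its action on each component.

Call a map $T$ *$a$-close on $B_\rho$* if $|T-\mathrm{id}|\le a\rho$ and $\|DT-I\|\le a$ there. A *block* is an interval $[s,s+k]$ of layers, and its duration is $\Delta=k/L$. For a block, put
$$\alpha_\rho=\max_{s\le t\le s+k}\|\Phi_{s,t}-\mathrm{id}\|_{C^3(B_\rho)}.$$
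The following estimates are discrete versions of standard facts on stochastic flows (Kunita, 1990).

**Lemma 2.2.** *Let $\rho\ge1$ and $q\ge2$, and let $j\le t$ range over a block.*

1. *We have $\mathbb E\alpha_\rho^q\le C_{q,\rho}\Delta^{q/2}$ and $\mathbb E\max_t\sup_{B_\rho}\|D^2\Phi_{s,t}\|^q\le C_q\rho^M$.*
2. *Let $\Gamma_t=\Phi_{s,t}-\mathrm{id}-\varepsilon\sum_{\ell=s}^{t-1}V_{U_\ell}$. For $z\in B_\rho$, the $L^2$ norm of $\max_t(|\Gamma_t(z)|+\|D\Gamma_t(z)\|)$ is at most $C_\rho\Delta$.*
3. *If every $\Phi_{s,t}$ is $a$-close on $B_{2\rho}$ with $a\le1/2$, then every $\Phi_{j,t}$ is $4a$-close on $B_\rho$.*
4. *If $\alpha_{2\rho}$ is below a constant depending on $\rho$, then both lifts of every $\Phi_{j,t}$ are $C_\rho\alpha_{2\rho}$-close on $B_\rho$.*

The proof is in Appendix A.

## 3 Propagation of Angular Momentum

### 3.1 Recursive Equations

Define orthogonal matrices $U_\ell$ and $Q_\ell$ by
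$$U_\ell=(W^0_L\cdots W^0_{\ell+1})^\top,\qquad U_\ell Q_\ell=(W_L\cdots W_{\ell+1})^\top .$$
Then $U_0,\dots,U_{L-1}$ are independent and Haar distributed, and $U_L=Q_L=I$. The identity $U_{\ell-1}(Q_{\ell-1}-Q_\ell)=(W_\ell-W_\ell^0)^\top U_\ell Q_\ell$ gives
$$\sum_{\ell=1}^L|Q_\ell-Q_{\ell-1}|^2=R(\theta)^2/L.\tag{1}$$
The rotated signals $z_\ell=(U_\ell Q_\ell)^\top h^\ell$ satisfy $z_L=f_\theta(x)$ and
$$z_{\ell+1}=Q_\ell^\top\Phi_\ell(Q_\ell z_\ell).\tag{2}$$
Thus the initialization supplies a random flow, and training rotates the frame in which it acts.

Let $Z_\ell$ collect the signals of all samples. Given $P\in\mathbb R^{M\times N}$, let $P_\ell$ be the gradient of $\langle P,Z_L\rangle$ with respect to $Z_\ell$. The pair $\zeta_\ell=(Z_\ell,P_\ell)$ obeys (2) with $\hat\Phi_\ell$ in place of $\Phi_\ell$. Define its *angular momentum* by
$$\omega(Z,P)=\tfrac12(PZ^\top-ZP^\top).$$

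**Proposition 3.1.** $\ \langle P,\Theta P\rangle=\sum_{\ell=1}^L|\omega(\zeta_\ell)|^2$.

*Proof.* The direction $\Omega_\ell$ perturbs $Z_\ell$ by $\tilde\Omega_\ell Z_\ell$, where $\tilde\Omega_\ell$ is an orthogonal conjugate of $\Omega_\ell$. It leaves the later layers' weights unchanged. Hence $\langle P,J\Omega\rangle=\sum_\ell\langle\omega(\zeta_\ell),\tilde\Omega_\ell\rangle$, which gives the formula for $|J^\top P|^2$. ∎

The matrices $Q_\ell$ may depend on the whole initialization, so martingale estimates do not apply to (2). We use instead a deterministic comparison, in the spirit of the Alekseev–Gröbner formula. Write $v_{s,t}=\sum_{\ell=s}^{t-1}|Q_{\ell+1}-Q_\ell|$.

**Lemma 3.2.** *Let $T$ be $\Phi$ or one of its lifts, and let $\xi_{\ell+1}=Q_\ell^\top T_\ell(Q_\ell\xi_\ell)$. Suppose that, for $s\le j\le t$, we have $\xi_j\in B_\rho$ and $T_{j,t}$ is $a$-close on $B_\rho$. Then*
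$$|\xi_t-Q_s^\top T_{s,t}(Q_s\xi_s)|\le2a\rho\,v_{s,t},\qquad|\xi_t-\xi_s|\le a\rho(1+2v_{s,t}).$$

*Proof.* Put $y_j=Q_j^\top T_{j,t}(Q_j\xi_j)$, so that $y_t=\xi_t$. The recursion gives $y_j=Q_j^\top T_{j+1,t}(Q_j\xi_{j+1})$. With $\Gamma=T_{j+1,t}-\mathrm{id}$, it follows that
$$y_{j+1}-y_j=Q_{j+1}^\top\Gamma(Q_{j+1}\xi_{j+1})-Q_j^\top\Gamma(Q_j\xi_{j+1}).$$
This has norm at most $2a\rho|Q_{j+1}-Q_j|$. Sum over $j$, and note that $|y_s-\xi_s|\le a\rho$. ∎

### 3.2 The Role of the Nonlinearity

In a linear network, $\omega(\zeta_\ell)$ does not depend on $\ell$. The rank of $\Theta$ is then at most $M(M-1)/2$ at every depth.

Our activation breaks this conservation law for every $P\neq0$. Let $G_U(\zeta)$ be the derivative in $\varepsilon$, at $\varepsilon=0$, of the angular momentum after applying the lift of $\mathrm{id}+\varepsilon V_U$ to $\zeta$.

**Lemma 3.3.** *If $Z\in\mathcal C$ and $P\ne0$, then neither $\langle P,V_U(Z)\rangle$ nor $G_U(Z,P)$ vanishes identically in $U$.*

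The proof is in Appendix B.

## 4 Analysis of the Spectrum

### 4.1 The Minimal Eigenvalue

We first explain the exponent. Divide the layers nearest the output into $n$ blocks of duration $\Delta\approx n^{-2}$. Each block moves $\zeta_\ell$ by about $\sqrt\Delta$. Even if training aligns all these moves, their sum is only of order one.

By (1), the frame $Q_\ell$ is nearly constant on most blocks once $n^3\ge R(\theta)^2$. On such a block $\omega$ fluctuates by $\sqrt\Delta$, whichever frame was chosen. The block therefore contributes $L\Delta^2$ in Proposition 3.1. The total is $nL\Delta^2\approx L/n^3$.

**Theorem 4.1.** *Let $\mathcal K\subset\mathcal C$ be compact and let $\delta>0$. There is $c>0$ such that, for all sufficiently large $L$, the following holds with probability at least $1-\delta$. Every $\theta\in O(M)^L$ with $F(\theta)\in\mathcal K$ and $|\theta-\theta_0|\le cL^{1/4}$ satisfies*
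$$\lambda_{\min}(\Theta(\theta))\ge\frac{cL}{1+R(\theta)^2}.\tag{3}$$

The proof is in Appendix C.

### 4.2 The Maximal Eigenvalue

**Theorem 4.2.** *Let $R_*\ge0$ and $\delta>0$, and let $B_{\rho_0}$ contain the inputs. There is $\Lambda$ such that, for all sufficiently large $L$, with probability at least $1-\delta$, every $\theta$ with $R(\theta)\le R_*$ has the following properties.*

1. *A trajectory of (2), started at any layer from any point of $B_{\rho_0}$, stays in $B_\Lambda$. Along it, every map $z_s\mapsto z_t$ has Jacobian singular values in $[\Lambda^{-1},\Lambda]$ and second derivative bounded by $\Lambda$.*
2. *We have $\lambda_{\max}(\bar\Theta(\theta))\le\Lambda L$. If $R(\theta)+\sqrt L|\Omega|\le R_*$, then $\|J(e^\Omega\theta)-J(\theta)\|\le\Lambda L|\Omega|$.*

Part 1 is dynamical isometry at finite width and at trained weights. The proof is in Appendix D.

### 4.3 The Full FIM at Initialization

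To apply Theorem 4.1 we must locate the initial outputs.

**Lemma 4.3.** *For $X,Y\in\mathcal C$ and $\delta>0$, there is a compact subset of $\mathcal C$ that contains the segment from $F(\theta_0)$ to $Y$ with probability at least $1-\delta$, for all sufficiently large $L$.*

The proof is in Appendix E. The last three results give the following.

**Corollary 4.4.** *For $X\in\mathcal C$ and $\delta>0$, there are $c,C>0$ such that, for large $L$, with probability at least $1-\delta$,*
$$cL\,I\preceq\Theta(\theta_0)\preceq\bar\Theta(\theta_0)\preceq CL\,I.$$

In particular, the block-diagonal approximation considered by Hayase and Karakida is correct for these networks up to factors that depend on the data but not on the depth.

## 5 Training Dynamics

### 5.1 General Losses

For a loss $\mathcal L$ on the outputs, gradient flow on $O(M)^L$ is $\dot W_\ell=\Omega_\ell W_\ell$, where $\Omega=-J^\top\nabla\mathcal L(F(\theta))$. We use two known results.

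- Near any point $Z_0$, a real-analytic function satisfies $|\mathcal L-\mathcal L(Z_0)|^a\le C|\nabla\mathcal L|$ for some $a\in(0,1)$ and some $C$ (Łojasiewicz, 1963).
- Consider a $C^1$ self-map of a manifold whose differential is everywhere invertible. The initial points whose orbits converge to a fixed point where the differential has an eigenvalue of modulus greater than one form a null set (Lee et al., 2019).

**Theorem 5.1.** *Let $X\in\mathcal C$, and let $\mathcal L:\mathcal C\to[0,\infty)$ be real analytic with compact sublevel sets. With probability tending to one as $L\to\infty$, gradient flow from $\theta_0$ converges to a point $\theta_\infty$ with*
$$\nabla\mathcal L(F(\theta_\infty))=0,\qquad\nabla^2\mathcal L(F(\theta_\infty))\succeq0 .$$

*Proof.* Fix $\delta>0$. By Lemma 4.3, $F(\theta_0)$ lies in a fixed sublevel set $\mathcal K=\{\mathcal L\le b\}$ with probability at least $1-\delta$. The outputs then stay in $\mathcal K$. Work also on the event of Theorem 4.1.

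Cover $\mathcal K$ by finitely many Łojasiewicz neighborhoods. This gives $1/|\nabla\mathcal L|\le\chi(\mathcal L)$ on $\mathcal K$, where $\chi(u)=\sum_iC_i|u-u_i|^{-a_i}$ is integrable on $[0,b]$.

Let $S(t)=\sqrt L\int_0^t|\Omega|$, so that $S(t)\ge R(\theta(t))$. While $S\le cL^{3/4}$, inequality (3) gives
$$-\frac{d\mathcal L}{dt}=|\Omega|^2\ge|\Omega|\frac{\sqrt{cL}\,|\nabla\mathcal L|}{1+S}=\sqrt c\,|\nabla\mathcal L|\,\frac{d}{dt}\log(1+S).$$
Unless the flow is stationary, $\mathcal L$ decreases strictly. Hence $\log(1+S)\le c^{-1/2}\int_0^b\chi$. This bound does not depend on $L$, so for large $L$ it holds at all times.

The trajectory therefore has finite length and converges to a stationary point $\theta_\infty$. There $J$ is surjective by (3), so $\nabla\mathcal L=0$. The Hessian in the parameters is then $J^\top\nabla^2\mathcal L\,J$. If $\nabla^2\mathcal L$ had a negative eigenvalue, $\theta_\infty$ would be an unstable fixed point of the time-one map on $F^{-1}(\mathcal C)$. This has probability zero. ∎

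For regression, we multiply the squared error by a weak repulsion, as in the navigation functions of Koditschek and Rimon (1990). Let $A_{mn}(Z)$ be the area of the parallelogram spanned by columns $m$ and $n$.

**Corollary 5.2.** *Let $M\ge4$, $X,Y\in\mathcal C$ and $0<\mu\le N^{-3}$. With probability tending to one as $L\to\infty$, gradient flow on*
$$\mathcal L(Z)=\tfrac12|Z-Y|^2\prod_{m<n}A_{mn}(Z)^{-\mu}$$
*converges to weights with $F(\theta_\infty)=Y$.*

*Proof.* The loss is analytic on $\mathcal C$. It diverges at the boundary of $\mathcal C$, and also at infinity because $\mu N(N-1)<2$. It suffices to show that the Hessian has negative trace at each critical point $Z\ne Y$.

As a function of either of its two columns, $\log A_{mn}$ is a constant plus the logarithm of a norm in $\mathbb R^{M-1}$. Hence $\operatorname{Tr}\nabla^2\log A_{mn}=(M-3)|\nabla\log A_{mn}|^2$. For $B=\sum_{m<n}\log A_{mn}$, Cauchy–Schwarz gives $\operatorname{Tr}\nabla^2B\ge2(M-3)|\nabla B|^2/N^2$.

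At a critical point, $\mu|\nabla B|=2/|Z-Y|$ and $\nabla^2\mathcal L=\mathcal L\,\nabla^2\log\mathcal L$. Finally,
$$|Z-Y|^2\operatorname{Tr}\nabla^2\log\mathcal L\le2(MN-2)-\frac{8(M-3)}{\mu N^2}\le-4.\qquad∎$$

### 5.2 Natural and Online Gradient Descent

Now consider the plain squared error. *Natural gradient descent* with step size $\eta$ is
$$\theta_{t+1}=\exp\!\big(-\eta J^\top\Theta^{-1}(F(\theta_t)-Y)\big)\theta_t .$$

In *gradient descent with warm-up* $T$, epoch $t\ge1$ uses the targets
$$Y_t=F(\theta_0)+\min(t/T,1)\,(Y-F(\theta_0)).$$
The epoch splits the samples into batches in any way. For each batch in turn, it applies
$$\theta\leftarrow\exp\!\big(-\tfrac\eta L\,J(\theta)^\top\Pi\,(F(\theta)-Y_t)\big)\theta,$$
where $\Pi$ sets the columns outside the batch to zero. The result of the epoch is $\theta_t$. This includes full-batch and online training.

**Theorem 5.3.** *Let $M\ge3$, $X,Y\in\mathcal C$ and $\delta>0$. For each sufficiently small $\eta>0$ there are $\beta\in(0,1)$, $T_0$ and $C$, independent of $L$, such that the following holds for large $L$ with probability at least $1-\delta$.*

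1. *Natural gradient descent satisfies $|F(\theta_t)-Y|\le(1-\eta/2)^t|F(\theta_0)-Y|$.*
2. *Gradient descent with any warm-up $T\ge T_0$ satisfies $|F(\theta_t)-Y|\le(1-\beta)^{t-T}$ for $t\ge T$.*

*In both cases, all eigenvalues of $\Theta(\theta_t)$ lie in $[L/C,CL]$ for all $t$.*

The proof is in Appendix F. The order $1/L$ of the learning rate is the correct one: the solution reached is unstable for full-batch gradient descent at rates above $2C/L$.

Pairwise nonparallel inputs in any dimension remain so under a generic linear map to $\mathbb R^3$. Scalar labels can be padded with two generic coordinates. Width three therefore suffices for every such regression problem.

## 6 Conclusion

The depth $L$ is the scale of the entire spectrum of the dual FIM, at every width $M\ge3$ and every sample size. Away from initialization, the smallest eigenvalue decays at most like the inverse square of the distance travelled. This gives global convergence without a wide layer.

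The analysis has four limitations.

- The constants and the required depth are not explicit, and we make no claim of polynomial dependence on $N$.
- The weights remain orthogonal during training.
- Assumption 2.1 excludes tanh and the hard tanh used by Hayase and Karakida.
- We do not prove unconditional convergence of ordinary gradient flow on the plain squared error with fixed targets. For that loss, the proof of Theorem 5.1 gives convergence unless the outputs leave a prescribed compact subset of $\mathcal C$. The repulsion, the natural gradient and the warm-up each serve to prevent this.

## A Proof of Lemma 2.2

**Part 1.** Fix $z$ and put $y^{(r)}_t=D^r\Phi_{s,t}(z)$ for $0\le r\le4$. The increments $\varepsilon D^r(V_{U_t}\circ\Phi_{s,t})(z)$ are martingale differences. For $r=0$ they are bounded by $C\varepsilon(1+|y_t^{(0)}|)$. For $r\ge1$ they are bounded by $C\varepsilon$ times the sum of $|y^{(r)}_t|$ and a polynomial in $|y_t^{(1)}|,\dots,|y_t^{(r-1)}|$.

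The inequalities of Burkholder and Minkowski give
$$\Big\|\max_{t\le u}|y^{(r)}_t-y^{(r)}_s|\Big\|_{L^q}^2\le C_q\sum_{t=s}^{u-1}\|y^{(r)}_{t+1}-y^{(r)}_t\|_{L^q}^2 .$$
Since $k\varepsilon^2=\Delta\le1$, Gronwall's lemma and induction on $r$ bound the left side by $C_q\Delta$. There is an extra factor $(1+|z|)^2$ only when $r=0$.

Take $q>M$, integrate the $q$th moments over $z\in B_\rho$, and use the Sobolev embedding $W^{4,q}\subset C^3$. This proves the first bound. For the second, cover $B_\rho$ by $C\rho^M$ unit balls and apply $W^{1,q}\subset C^0$ to $D^2\Phi_{s,t}$ on each. Smaller $q$ follow from Jensen's inequality.

**Part 2.** Both $\Gamma_t(z)$ and $D\Gamma_t(z)$ are martingales. By the preceding estimates, their increments have $L^2$ norm at most $C_\rho\varepsilon\sqrt\Delta$. Doob's inequality gives the bound $C_\rho\sqrt k\,\varepsilon\sqrt\Delta=C_\rho\Delta$.

**Parts 3 and 4.** For $w\in B_\rho$, the map $z\mapsto w+z-\Phi_{s,j}(z)$ is a contraction of $B_{2\rho}$. Hence $z=\Phi_{s,j}^{-1}(w)$ lies in $B_{2\rho}$. Part 3 follows from
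$$\Phi_{j,t}(w)-w=\Phi_{s,t}(z)-\Phi_{s,j}(z),$$
$$D\Phi_{j,t}(w)-I=(D\Phi_{s,t}(z)-D\Phi_{s,j}(z))\,D\Phi_{s,j}(z)^{-1}.$$
For small $\alpha_{2\rho}$, two more differentiations give $\|\Phi_{j,t}-\mathrm{id}\|_{C^3(B_\rho)}\le C\alpha_{2\rho}$. The formulas for the lifts then give part 4. ∎

## B Proof of Lemma 3.3

Let $z_n,p_n$ denote the columns of $Z,P$, and put $H(U)=\langle P,V_U(Z)\rangle$. For a skew matrix $\Omega$,
$$\langle G_U(Z,P),\Omega\rangle=\sum_n\langle p_n,\Omega V_U(z_n)-DV_U(z_n)\Omega z_n\rangle=-\frac d{d\tau}H(Ue^{\tau\Omega})\Big|_{\tau=0}.$$
It therefore suffices to show that $H$ is not locally constant. Suppose it is.

We have $H(U)=\sum_ig(u_i)$, where the $u_i$ are the rows of $U$ and
$$g=\sum_ng_n,\qquad g_n(u)=\langle u,p_n\rangle\,\psi(\langle u,z_n\rangle).$$
The function $g$ is odd. Changing the signs of two rows preserves the connected component of $U$. Hence $g(u)+g(u')=0$ for every orthonormal pair. Replacing $u'$ by $-u'$ shows that $g=0$ on the unit sphere.

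Restrict $u$ to a generic three-dimensional subspace. The projections of the $z_n$ remain pairwise independent, and the projection of $P$ remains nonzero. We may thus assume that $M=3$ and, after renumbering, that $p_N\ne0$.

For $e\in\mathbb R^3$, let $\mathcal D_e$ be differentiation along the rotation field $u\mapsto e\times u$. Given an axis, choose coordinates $u=(u^1,u^2,u^3)$ in which it is the third axis. Put $w=u^1+iu^2$ and $t=u^3$. Call a smooth function on the sphere *finite about this axis* if, away from the poles, it is a finite sum of modes $w^j\phi_j(t)$ with $j\in\mathbb Z$. Such a function is annihilated by a monic polynomial in the rotation derivative about that axis.

With $b=e^1+ie^2$, we have $\mathcal D_et=(\bar bw-b\bar w)/2i$ and $\mathcal D_ew=ie^3w-ibt$. Since $\bar w=(1-t^2)/w$,
$$\mathcal D_e\big(w^j\phi(t)\big)=\frac{\bar b}{2i}\,w^{j+1}\phi'(t)+(\text{modes }j\text{ and }j-1).\tag{B.1}$$
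So every $\mathcal D_e$ preserves finiteness about every axis.

Each $g_n$ is finite about the axis $z_n$. We can therefore choose monic polynomials $\pi_1,\dots,\pi_{N-1}$ successively so that
$$\pi_n(\mathcal D_{z_n})\cdots\pi_1(\mathcal D_{z_1})\,g_n=0 .$$
The full product of these operators annihilates $g_1,\dots,g_{N-1}$. Since $g=0$, it also annihilates $g_N$. Let $d$ be its total degree.

Take the axis along $z_N$. The highest mode of $g_N$ is $w^j\phi(t)$, where $\phi$ is a nonzero multiple of $\psi(|z_N|t)$ or of $t\psi(|z_N|t)$. No other $z_n$ is parallel to $z_N$, so $b\neq0$ in each use of (B.1). Mode $j+d$ of the result is thus a nonzero multiple of $\phi^{(d)}$, which must vanish on $(-1,1)$. Then $\psi$ is a polynomial near $0$, contrary to Assumption 2.1. ∎

## C Proof of Theorem 4.1

Enlarge $\mathcal K$ so that it is $O(M)$-invariant. Choose $d\in(0,1/2)$ such that the closed $d$-neighborhood $\mathcal S$ of $\mathcal K\times\{|P|=1\}$ lies in $\mathcal C\times\{P\ne0\}$. The set $\mathcal S$ is compact and $O(M)$-invariant. Fix $\rho\geq1$ with $\mathcal S\subset B_\rho$, and write $\alpha=\alpha_{2\rho}$.

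For a sequence on a block, define the seminorm
$$\operatorname{osc}(y_t)=\min_{y}\Big(\frac1k\sum_{t=s}^{s+k-1}|y_t-y|^2\Big)^{1/2}.$$

**Lemma C.1.** *There are $A,\kappa,\Delta_0,k_0>0$ such that a block with $k\ge k_0$ and $\Delta\le\Delta_0$ satisfies, with probability at least $7/8$,*
$$\alpha\le A\sqrt\Delta\qquad\text{and}\qquad\inf_{\zeta\in\mathcal S}\operatorname{osc}\big(\omega(\hat\Phi_{s,t}\zeta)\big)\ge\kappa\sqrt\Delta .$$

We call such a block *good*.

*Proof.* By Lemma 2.2(1), choose $A$ so that the first condition fails with probability at most $1/16$. Put $o(\zeta)=\Delta^{-1/2}\operatorname{osc}(\omega(\hat\Phi_{s,t}\zeta)-\omega(\zeta))$. When the first condition holds and $\Delta$ is small, Lemma 2.2(4) shows that $o$ is Lipschitz on $B_\rho$ with a fixed constant $A'$.

By Lemma 3.3 and compactness, there is $\sigma>0$ such that each $\zeta\in\mathcal S$ admits a unit skew matrix $\Omega$ with $\mathbb E\langle G_U(\zeta),\Omega\rangle^2\ge\sigma^2$. Fix $\zeta$. Lemma 2.2(1)–(2) and Taylor's formula give
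$$\frac{\omega(\hat\Phi_{s,t}\zeta)-\omega(\zeta)}{\sqrt\Delta}=\frac1{\sqrt k}\sum_{\ell=s}^{t-1}G_{U_\ell}(\zeta)+O_{\mathbb P}(\sqrt\Delta),$$
uniformly in $t$. The summands are bounded, centered, independent and identically distributed. By Donsker's theorem, as $k\to\infty$ and $\Delta\to0$, the component along $\Omega$ converges in law to $\sigma_\zeta\mathsf B$. Here $\mathsf B$ is a standard Brownian motion and $\sigma_\zeta\ge\sigma$.

For any $q$, Bessel's inequality bounds $\min_y\int_0^1(\mathsf B_\tau-y)^2d\tau$ below by the squared norm of the nondegenerate Gaussian vector
$$\Big(\int_0^1\mathsf B_\tau\sqrt2\cos(\pi j\tau)\,d\tau\Big)_{j=1}^q .$$
Hence $\limsup\mathbb P(o(\zeta)\le2\kappa)\le C_q\kappa^q$, with $C_q$ independent of $\zeta$.

The set $\mathcal S$ has a $\kappa/A'$-net of at most $C\kappa^{-2MN}$ points. Take $q=2MN+1$ and fix $\kappa$ small. For large $k$ and small $\Delta$, a union bound gives $o>2\kappa$ on this finite net with probability at least $15/16$. The Lipschitz bound then gives $o\geq\kappa$ on $\mathcal S$. ∎

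**Step 1: one event for all scales.** Let $\gamma\in(0,1/2)$ be a small constant, restricted below. For $n$ a power of two, put $k=\lfloor\gamma^2L/n^2\rfloor$. Call $n$ *admissible* if $n\ge n_0$ and $k\ge k_0$. Then
$$\frac{\gamma^2}{2n^2}\le\Delta\le\frac{\gamma^2}{n^2}\le\Delta_0 .$$
Consider the $n$ blocks $[L-bk,L-(b-1)k]$ for $b=1,\dots,n$. They are independent. Write $\alpha^{(b)}$ for the value of $\alpha$ on block $b$.

By Lemma C.1, Lemma 2.2(1) and Chebyshev's inequality, with probability at least $1-C/n$,
$$\text{at least }3n/4\text{ blocks are good},\qquad\sum_b(\alpha^{(b)})^2\le C_1n\Delta.\tag{C.1}$$
Choose the power of two $n_0$ so that these failure probabilities sum to at most $\delta$. Assume (C.1) for all admissible $n$. The rest of the proof is deterministic.

**Step 2: choice of scale.** Fix $\theta$ as in the theorem, write $R=R(\theta)$, and fix $P$ with $|P|=1$. Let $n\ge n_0$ be the smallest power of two with $n^3\ge R^2$. Then $n^3\le\max(n_0^3,8R^2)$. Since $R\le cL^{3/4}$, this $n$ is admissible when $c$ is small and $L$ is large.

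Let $v_b$ be the variation $v_{s,t}$ over block $b$. By (1) and Cauchy–Schwarz,
$$\sum_bv_b^2\le\Delta R^2\le\gamma^2n.\tag{C.2}$$
Also $\alpha^{(b)}\le\sqrt{C_1}\gamma$. So Lemma 2.2(4) applies to every block when $\gamma$ is small.

**Step 3: confinement.** We claim that $|\zeta_\ell-\zeta_L|\le d/2$ for all $\ell\ge L-nk$. Otherwise, take the largest $\ell$ for which this fails. One layer changes $\zeta$ by $O(\varepsilon)$, so $\zeta_j\in\mathcal S$ for all $j\ge\ell$.

Apply Lemma 3.2 on the intersection of each block with $[\ell,L]$. By (C.1), (C.2) and Cauchy–Schwarz,
$$|\zeta_\ell-\zeta_L|\le C\sum_b\alpha^{(b)}(1+v_b)\le C'n\sqrt\Delta\le C'\gamma .$$
This is a contradiction when $\gamma<d/(2C')$.

**Step 4: fluctuation.** By (C.2), at most $n/4$ blocks have $v_b>2\gamma$. Thus at least $n/2$ blocks are good and have $v_b\le2\gamma$. On such a block, starting at $s$, Lemma 3.2 gives
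$$|\zeta_t-Q_s^\top\hat\Phi_{s,t}(Q_s\zeta_s)|\le CA\gamma\sqrt\Delta .$$
By Step 3, $Q_s\zeta_s\in\mathcal S$. The map $\omega$ is Lipschitz on bounded sets, and $\omega(Q^\top\zeta)=Q^\top\omega(\zeta)Q$. Therefore, for small $\gamma$,
$$\operatorname{osc}(\omega(\zeta_t))\ge(\kappa-C''A\gamma)\sqrt\Delta\ge\kappa\sqrt\Delta/2 .$$
Proposition 3.1 now yields
$$\langle P,\Theta P\rangle\ge\frac n2\cdot k\cdot\frac{\kappa^2\Delta}4\ge\frac{\kappa^2\gamma^4L}{32\,n^3}\ge\frac{cL}{1+R^2}.\qquad∎$$

## D Proof of Theorem 4.2

By (1), the total variation satisfies $v_{1,L}\le R_*$.

**Step 1: a tail bound.** Put $a=1/100$. We claim that, for $\rho\ge1$, all the maps $\Phi_{s,t}$ of a block are $a$-close on $B_{2\rho}$, except with probability at most
$$C\rho^{-2}+C\rho^{2M}e^{-c'/\Delta}.\tag{D.1}$$
By Lemma 2.2(1), outside probability $C\rho^{-2}$ we have $|\Phi_{s,t}(0)|\le a\rho$ and $\sup_{B_{2\rho}}\|D^2\Phi_{s,t}\|\le\rho$ for all $t$.

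For fixed $z$, stop the martingale $D\Phi_{s,t}(z)-I$ when its norm exceeds $a/4$. Its increments are then $O(\varepsilon)$. By Azuma's inequality, applied entrywise, it stops within the block with probability at most $Ce^{-c'/\Delta}$.

Take a union bound over an $a/(4\rho)$-net of $B_{2\rho}$, which has at most $C\rho^{2M}$ points. This gives $\|D\Phi_{s,t}-I\|\le a/2$ on $B_{2\rho}$, and hence $|\Phi_{s,t}-\mathrm{id}|\le2a\rho$. The claim follows.

**Step 2: the signals are bounded.** At scale $i\ge1$, take $\rho=2^{i+2}$. Partition the layers into blocks of length $k_i=\lfloor c_0L/i\rfloor$, the last of which may be shorter. For small $c_0$, (D.1) is at most $C4^{-i}$.

Choose $i_0$ with $2^{i_0}>\rho_0$, so large that the failure probabilities $Ci4^{-i}$ of the scales $i\ge i_0$ sum to at most $\delta/2$. Then choose $i_1$ with
$$c_0\sum_{i=i_0}^{i_1-1}\frac1i>1+c_0R_* .$$
Take $L\ge i_1/c_0$, and assume that no block fails at these scales.

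Suppose a trajectory reaches norm $2^{i_1}$. Let $t_i$ be its first layer with $|z_\ell|\ge2^i$. For large $L$ we have $|z_{t_i}|\le1.1\cdot2^i$. Hence $|z_{t_{i+1}}-z_{t_i}|\ge0.9\cdot2^i$, and the trajectory stays in $B_{2^{i+2}}$ up to $t_{i+1}$.

If $t_{i+1}-t_i\le k_i$, this interval is covered by two blocks. If also $v_{t_i,t_{i+1}}\le1$, Lemmas 2.2(3) and 3.2 bound the displacement by $16a\,2^{i+2}=0.64\cdot2^i$, which is impossible. So $t_{i+1}-t_i>c_0L/i$ for all but at most $R_*$ indices $i$. By the choice of $i_1$, these lengths sum to more than $L$. Therefore every trajectory stays in $B_{2^{i_1}}$.

**Step 3: derivatives in the signal.** Now set $\rho=2^{i_1}+4$, and choose $a'$ with $a'\rho(1+2R_*)\le1/2$. Partition the layers into $O(1/\Delta)$ blocks of duration at most $\Delta$. Apply Lemma 2.2(1) with $q=4$, and Lemma 2.2(4). All lifts $\check\Phi_{j,t}$ within blocks are then $a'$-close on $B_\rho$, except with probability $O(\Delta)$. Fix $\Delta$ to make this at most $\delta/2$.

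Within a block, propagate a jet $(z_s,u,0)$ with $|u|=1$. Its displacement stays at most $1/2$, by induction. Indeed, one more layer changes it by $O(\varepsilon)$, so it remains in $B_\rho$, and Lemma 3.2 restores the bound.

Thus within a block, $z_s\mapsto z_t$ has Jacobian within $1/2$ of $I$ and a bounded second derivative. The number of blocks is bounded independently of $L$, so the chain rule proves part 1.

**Step 4: derivatives in the weights.** For each sample,
$$J\Omega'=\sum_\ell\frac{\partial h^L}{\partial h^\ell}\,\Omega_\ell'h^\ell .$$
This formula also holds for non-skew $\Omega'$. By part 1, its norm is at most $C\sum_\ell|\Omega'_\ell|\le C\sqrt L|\Omega'|$.

By part 1 and the chain rule, the derivatives of $h^\ell$ and of $\partial h^L/\partial h^\ell$ in a direction $\Omega_j$ are bounded by $C|\Omega_j|$. Therefore
$$\Big|\frac d{d\tau}J(e^{\tau\Omega}\theta)\Omega'\Big|\le C\sum_{j,\ell}|\Omega_j||\Omega'_\ell|\le CL|\Omega||\Omega'|.$$
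Since $|e^{\tau\Omega}\theta-\theta|\le|\Omega|$ for $0\le\tau\le1$, integration proves part 2. ∎

## E Proof of Lemma 4.3

Let $\mathcal N$ be the complement of $\mathcal C$. If $Z$ is within $r$ of $\mathcal N$, two of its columns are within $r$ of a common line through the origin. The shorter is then within $2r$ of the line spanned by the longer. By Fubini's theorem, the $r$-neighborhood of $\mathcal N$ meets any ball of radius $r'\ge r$ in volume at most
$$Cr(r')^{MN-1}.\tag{E.1}$$

**The initial outputs.** We have $F(\theta_0)=\Phi_{1,L}(U_0^\top X)$. The law of the flow is invariant under orthogonal conjugation. So we may omit $U_0$ when estimating the distance to $\mathcal N$.

Put $k=\lfloor\Delta L\rfloor$, and define the independent objects
$$\xi=\Delta^{-1/2}(\Phi_{1,k+1}(X)-X),\qquad\Psi=\Phi_{k+1,L}.$$
Let $L\to\infty$ and then $\Delta\to0$. By Lemma 2.2(2) and the central limit theorem, $\xi$ converges in law to a centered Gaussian with the covariance of $V_U(X)$. This Gaussian has a bounded density by Lemma 3.3.

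By Theorem 4.2(1), with probability at least $1-\delta$, the injective map $\Psi$ has Jacobian singular values in $[\Lambda^{-1},\Lambda]$ on the unit ball around $X$. The constant $\Lambda$ does not depend on $\Delta$. For such a $\Psi$, let
$$\mathcal B=\{y:\ |y|\le A,\ \operatorname{dist}(\Psi(X+\sqrt\Delta\,y),\mathcal N)\le\sigma\sqrt\Delta\}.$$
For small $\sigma$ and $\Delta$, (E.1) and a change of variables bound the volume of the $\sigma$-neighborhood of $\mathcal B$ by $C_{A,\Lambda}\sigma$.

Choose $A$ large, then $\sigma$ small. Then choose $\Delta$ so small that, for large $L$, the Prokhorov distance from the law of $\xi$ to its Gaussian limit is below $\sigma$. Conditioning on $\Psi$ gives
$$\mathbb P\big(\operatorname{dist}(F(\theta_0),\mathcal N)\le\sigma\sqrt\Delta\big)\le\delta+\mathbb P(|\xi|>A)+C'_{A,\Lambda}\sigma\le3\delta .$$
Theorem 4.2(1) also bounds $|F(\theta_0)|$. Thus $F(\theta_0)$ lies in a fixed compact subset of $\mathcal C$ with probability at least $1-4\delta$.

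**The segment.** Since $W^0_L$ is Haar distributed, $F(\theta_0)$ has the law of $OF(\theta_0)$ for an independent Haar matrix $O$. Fix $Z\in\mathcal C$, and write $z_n,y_n$ for the columns of $Z,Y$.

Suppose the segment from $OZ$ to $Y$ meets $\mathcal N$. Then for some $m\neq n$ and some angle $\tau$, the matrix $O$ maps the direction of $z_m\cos\tau+z_n\sin\tau$ to that of $-(y_m\cos\tau+y_n\sin\tau)$. This is a smooth one-parameter family of conditions, each of codimension $M-1\ge2$. It therefore has probability zero.

Exhaust $\mathcal C$ by increasing open sets with compact closures in $\mathcal C$. The probability that the segment lies in the $j$th set is lower semicontinuous in $Z$ and increases to one. By Dini's argument, the convergence is uniform on compact sets of $Z$. Combining this with the first part and rescaling $\delta$ proves the lemma. ∎

## F Proof of Theorem 5.3

By Lemma 4.3, choose a compact $\mathcal K\subset\mathcal C$ and $d\in(0,1]$ such that $\mathcal K$ contains the closed $d$-neighborhood of the segment from $F(\theta_0)$ to $Y$, with probability at least $1-\delta/3$. Let $D$ be the diameter of $\mathcal K$. Take $c$ from Theorem 4.1 with $\delta/3$, and define $R_*$ by
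$$\log(1+R_*)=4D/\sqrt c .$$
Apply Theorem 4.2 with $R_*+1$ and $\delta/3$, and work on all three events. Constants below do not depend on $\eta$ or $L$.

For each algorithm, we show by induction that $F(\theta_t)\in\mathcal K$ and $R(\theta_t)\le R_*$. The eigenvalue bounds then follow from Theorems 4.1 and 4.2.

**Natural gradient descent.** Let $E_t=F(\theta_t)-Y$ and $R_t=R(\theta_t)$. By (3), the step has norm at most $\eta|E_t|(1+R_t)/\sqrt{cL}$. Together with Theorem 4.2(2), this gives, for small $\eta$,
$$|E_{t+1}-(1-\eta)E_t|\le C\eta^2|E_t|^2,\qquad1+R_{t+1}\le(1+R_t)\big(1+\eta|E_t|/\sqrt c\big).$$
Since $|E_0|\le D$, the first inequality yields $|E_{t+1}|\le(1-\eta/2)|E_t|$. It also yields $|E_{t+1}-(1-\eta)^{t+1}E_0|\le C\eta D^2\le d$, so the outputs stay in $\mathcal K$. The second inequality yields $\log(1+R_{t+1})\le2D/\sqrt c$. This closes the induction and proves part 1.

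**One epoch of gradient descent.** Consider an epoch from $\theta$ to $\theta'$. Let $E,E'$ be the residuals relative to its target, and let $R,R'$ be the displacements. Assume $|E|\le d$ and $R\le R_*$. Then $F(\theta)\in\mathcal K$. With $g=J(\theta)^\top E$, inequality (3) gives
$$|g|\ge\sqrt{cL}\,|E|/(1+R).\tag{F.1}$$

The epoch has at most $N$ steps. By Theorem 4.2(2) and induction over these steps, each has norm at most $C\eta|E|/\sqrt L$. During the epoch, the residual changes by at most $C\eta|E|$, and $J$ changes by at most $C\eta\sqrt L|E|$. The steps therefore sum to $-\eta g/L+O(\eta^2|E|/\sqrt L)$. Consequently,
$$|\theta'-\theta|\le\frac{\eta|g|}L+\frac{C\eta^2|E|}{\sqrt L},\qquad|E'|^2\le|E|^2-\frac{2\eta|g|^2}L+C\eta^2|E|^2 .$$
For small $\eta$, (F.1) absorbs the error terms. Thus $|\theta'-\theta|\le2\eta|g|/L$ and $|E'|^2\le|E|^2-\eta|g|^2/L$.

Put $\beta=c\eta/(2(1+R_*)^2)$. Using (F.1) again, we obtain $|E'|\le(1-\beta)|E|$ and
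$$|E|-|E'|\ge\frac{\eta\sqrt c\,|g|}{2\sqrt L(1+R)}\ge\frac{\sqrt c}4\log\frac{1+R'}{1+R}.\tag{F.2}$$

**All epochs.** The residual relative to $Y_0=F(\theta_0)$ is initially zero. Between epochs the target moves by at most $D/T$. The residual at the start of each epoch is therefore at most $D/(\beta T)$. This is at most $d$ when $T\ge T_0=D/(\beta d)$.

The target moves by at most $D$ in total, so the decreases $|E|-|E'|$ sum to at most $D$. Summing (F.2) gives $\log(1+R(\theta_t))\le4D/\sqrt c$, which closes the induction. From epoch $T$ on, the target is $Y$ and the residual contracts by the factor $1-\beta$ in each epoch. This proves part 2. ∎
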